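# Predictive posteriors without outcomes under hidden confounding and adaptive shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts can be kept calibrated against an adversary when their outcomes are revealed. We show that, once an invariant confounding mechanism has been learned, no outcome needs to be revealed. An attacker who knows the whole past shifts the covariates before each prediction, and confounding turns these shifts into changes in the conditional law of the response. Using covariates alone, we construct predictive posteriors that pass any $J$ continuous calibration tests and compete with any $J$ predictors. If a Gaussian confounder explains a fraction $\rho^2$ of the error variance, the minimax calibration error after $T$ rounds has order $(\log J/T)^{(1-\rho^2)/2}$. The minimax cumulative regret has order $\log J\,\log T\,(\log\log T)^2$. Neither depends on the dimension or on the size of the shifts. For bounded shifts, long-run conditional coverage holds under every noise law with a positive density.

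## 1 Introduction

Many predictive systems are deployed where the response is never recorded. If covariates and response share hidden causes, a shift in the covariates also changes the law of $Y$ given $X$. A model fitted on training data then loses its calibration, and no observed error signals the loss.

Generative Invariance (GI) addresses this problem for one fixed Gaussian test domain (García Meixide and Ríos Insua, 2024). It learns the causal coefficients and the covariance between covariates and error from training environments, and combines them with unlabeled test covariates. García Meixide and Ríos Insua (2025) turn GI into a predictive posterior. Their discussion asks whether marginal or conditional PAC coverage can be guaranteed, whether Gaussianity can be dropped, and how priors should respond to an attacker who keeps changing the covariate distribution.

Methods that withstand such an attacker normally rely on feedback. This holds for adversarial calibration (Foster and Vohra, 1998) and online conformal prediction (Gibbs and Candès, 2021; Bastani et al., 2022). Skalse et al. (2026) dispense with the outcomes of deployed predictions, but still query about $T^{2/3}$ labels. Without labels or structure, valid prediction sets are nearly vacuous (Doula, 2026). Weighted conformal prediction assumes that $Y\mid X$ is unchanged (Tibshirani et al., 2019). Holovchak et al. (2026) allow confounding, but seek one stable predictive distribution, which does not adapt to the test domain.

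This paper obtains adversarial guarantees without any test label. At each round the forecaster chooses a prior over the current shift and reports the resulting predictive posterior. The prior is chosen so that any environment in which the forecast would fail leaves evidence in the covariates. For a Gaussian confounder, we determine the minimax calibration error and regret up to constants, and one forecaster attains both. For compact families of environments, we show that calibration against adaptive attackers is possible exactly when the covariate law identifies the joint law. Bounded additive shifts always meet this condition.

Several earlier ideas are involved. Learning without observing losses is studied under partial monitoring (Rustichini, 1999; Perchet, 2011) and online label shift (Wu et al., 2021), with finitely many hidden states. Sequential compound estimation treats hidden Gaussian means, with cumulative regret bounds polynomial in $T$ (Gilliland, 1968; Susarla, 1974). Our rule joins the fixed-point argument of defensive forecasting (Vovk et al., 2005; Kakade and Foster, 2008) with the information potentials of Lattimore and György (2021), Foster et al. (2022) and Xu and Zeevi (2023). The calibration bound uses a modulus of continuity, as in Donoho and Liu (1991).

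The regret bound needs a sharp comparison between the scores of two Gaussian mixtures and their Hellinger distance. The classical inequality of Jiang and Zhang (2009) loses a cubed logarithm. Chen and Wu (2026) sharpen it for compactly supported priors through weighted Bernstein inequalities, a tool we also use. An attacker's prior is unrestricted, and we show that the exact loss for truncated scores is then a logarithm times a squared iterated logarithm.

## 2 Method

At rounds $t=1,\dots,T$, data are generated by the structural model

$$X_t\leftarrow V_t+W_t,\qquad Y_t\leftarrow f(X_t)+\sigma\varepsilon_t. \tag{1}$$

The attacker chooses $V_t\in\mathbb R^p$, possibly at random. It knows the forecaster's algorithm and the whole past, including past outcomes. The noise $(W_t,\varepsilon_t)$ is then drawn from a fixed law, independently of $V_t$ and the past. Dependence between $W_t$ and $\varepsilon_t$ represents hidden confounding.

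The forecaster sees $X_t$ and reports a distribution $F_t$ and a point prediction $\hat Y_t$. It never sees any $Y_t$ or $V_t$. For now, the Borel function $f$, the scale $\sigma$ and the noise law are known. Section 3 treats their estimation.

A *test* is a Borel function $\phi_t(x,y,F)\in[0,1]$, which may also depend on past covariates and forecasts. We require continuity in the forecast: if $F_n\to F$ in total variation and $F$ has a positive density, then $\phi_t(x,y,F_n)\to\phi_t(x,y,F)$ for almost every $y$. Following Dwork et al. (2021), we compare realized and predicted frequencies over $J$ tests:

$$\mathrm{Cal}_T=\max_{j\le J}\left|\frac1T\sum_{t=1}^T\Big\{\phi_{j,t}(X_t,Y_t,F_t)-\int\phi_{j,t}(X_t,y,F_t)\,F_t(dy)\Big\}\right|.$$

For example, the indicator that $x$ belongs to a given group and $y$ to the central 95% interval of $F$ tests coverage on that group.

An *expert* is any Borel function $g_t(x)$ known to the forecaster, which may depend on past covariates. The causal function, a black box fitted on training data and GI refitted on the latest covariates are all experts. The regret against $J$ experts is

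$$\mathrm{Reg}_T=\sum_{t=1}^T(Y_t-\hat Y_t)^2-\min_{j\le J}\sum_{t=1}^T\{Y_t-g_{j,t}(X_t)\}^2 .$$

Both criteria are evaluated on the outcomes that the forecaster never observes.

### 2.1 Choosing the prior against auditors

We first work with an abstract family of environments. The attacker picks $v_t\in\mathcal V$, and the forecaster may receive side information. Given these and the past, $(X_t,Y_t)$ has law $P_{v_t}$.

**Assumption 1** (Environments). *The space $\mathcal V$ is compact metric. Each $P_v$ has a positive Lebesgue density $k_v(x,y)$, jointly Borel in its three arguments, and $v\mapsto k_v$ is continuous in $L^1$.*

For a prior $G$ on $\mathcal V$, let $k_G=\int k_v\,G(dv)$, with expectation $\mathbb E_G$. Write $m_G$ for its covariate marginal and $F_G(\cdot\mid x)$ for the predictive posterior, which has density $k_G(x,\cdot)/m_G(x)$. Priors carry the weak topology. Put

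$$h^2(G,G')=1-\int\sqrt{m_Gm_{G'}} .$$

We imagine $I$ auditors who bet against the forecast.

**Assumption 2** (Auditors). *At round $t$, auditor $i$ submits a positive bounded function $b_{i,t}(G;x,y)$, jointly Borel in these arguments and in the forecaster's information before $X_t$ is drawn. It is continuous in $G$ for local convergence in Lebesgue measure. For a constant $\beta_i\ge0$,*

$$\mathbb E_{G'}\,b_{i,t}(G;X,Y)\le 1+h^2(G,G')+\beta_i\qquad\text{for all }G,G'. \tag{2}$$

The forecaster keeps weights on the auditors, starting from $w_{1,i}=1/I$. At round $t$ it selects a prior $\nu$ on $\mathcal V\times\{1,\dots,I\}$. Let $G$ be its first marginal and let $\nu(i\mid x)=\int m_v(x)\,\nu(dv,i)/m_G(x)$. The prior must satisfy

$$\mathbb E_v\left[b_{i,t}(G;X,Y)+2\sqrt{\frac{w_{t,i}}{\nu(i\mid X)}}\,\right]\le 3+\beta_i\qquad\text{for all }v,i. \tag{3}$$

The forecaster then reports $F_t=F_G(\cdot\mid X_t)$ and sets $w_{t+1,i}=\nu(i\mid X_t)$.

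Condition (3) says that wherever an auditor expects to profit from the hidden outcome, the covariates tend to raise its weight. Weights cannot exceed one, so profits stay bounded.

**Theorem 1** (Defensive priors). *Under Assumptions 1 and 2, a solution of (3) exists at every round and can be chosen measurably. For every attacker and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Xi:=\max_{i\le I}\Big\{\sum_{t=1}^T\log b_{i,t}(G_t;X_t,Y_t)-T\beta_i\Big\}\le4\log(I/\delta),$$

*where $G_t$ is the prior used at round $t$.*

All theorems are proved in Supplement A, using the lemmas of Supplement B.

### 2.2 Minimax rates

**Assumption 3** (Gaussian confounder). *In (1), $W_t=aH_t$ and $\varepsilon_t=\rho H_t+\sqrt\tau\,\xi_t$. Here $H_t,\xi_t$ are independent standard normals, $a\ne0$, $0<\rho<1$ and $\tau=1-\rho^2$. The shifts $V_t\in\mathbb R^p$ are unrestricted.*

This covers the Gaussian environments of GI. Suppose the covariates have mean $\mu_t$, covariance $\Sigma_t$ and invariant covariance $K\neq0$ with the error, and that $K^\top\Sigma_t^{-1}K\le\rho^2\sigma^2$. Then take $a=K/(\rho\sigma)$ and $V_t\sim N(\mu_t,\Sigma_t-aa^\top)$. Thus $\rho$ quantifies the causal Mahalanobis condition of GI. The attacker may change both $\mu_t$ and $\Sigma_t$ at every round, or use non-Gaussian shifts.

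Decompose $X_t=Z_t+aU_t$ with $Z_t$ orthogonal to $a$. Then $Z_t$ is a function of $V_t$ and serves as side information, while $U_t=v_t+H_t$ for a hidden scalar $v_t$. The priors are therefore one-dimensional for every $p$.

**Theorem 2** (Calibration and regret without outcomes). *Let Assumption 3 hold, and fix $T\ge3$, $J\ge2$ and $\delta\in(0,1)$. For any $J$ tests and $J$ experts there is a forecaster such that, against every attacker, with probability at least $1-\delta-2T^{-4}$,*

$$\mathrm{Cal}_T\le C_\rho\left(\frac{\log(J/\delta)}{T}\right)^{(1-\rho^2)/2},\qquad \mathrm{Reg}_T\le C\sigma^2\log(J/\delta)\,\log T\,(\log\log T)^2 .$$

*The constant $C$ is universal and $C_\rho$ depends only on $\rho$. For $\delta=1/2$, both bounds also hold in expectation.*

Neither rate can be improved.

**Theorem 3** (Optimality). *Let Assumption 3 hold, with $T\ge T_0(\rho)$ and $2\le J\le e^{\sqrt T}$. There are $J$ tests and $J$ experts such that every forecaster, randomized or not, satisfies*

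$$\sup\mathbb E\,\mathrm{Cal}_T\ge c_\rho\left(\frac{\log J}{T}\right)^{(1-\rho^2)/2},\qquad \sup\mathbb E\,\mathrm{Reg}_T\ge c\rho^2\sigma^2\log J\,\log T\,(\log\log T)^2 .$$

*Here $c,c_\rho>0$, and the suprema are over attackers who draw all their shifts in advance.*

Adaptivity therefore gains the attacker at most a constant factor in the worst case. The theorems also separate point prediction from uncertainty quantification. Average regret is $1/T$ up to logarithms at every confounding strength, whereas calibration slows polynomially as confounding grows.

### 2.3 Arbitrary confounding laws

Gaussianity determines the rates, but calibration itself only requires identification.

**Theorem 4** (Identification and conditional coverage). *Under Assumption 1, the following are equivalent.*

*(i) If $m_G=m_{G'}$ almost everywhere, then $k_G=k_{G'}$ almost everywhere.*

*(ii) For every countable family of tests, there is a forecaster whose calibration error on each test tends to zero almost surely against every attacker.*

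*In model (1), suppose that $(W_t,\varepsilon_t)$ has any positive density and that $\|V_t\|\le R$ for a known $R$. Then Assumption 1 and (i) hold. Moreover, there is one forecaster whose predictive quantiles $q_t(u)$ satisfy*

$$\frac1T\sum_{t=1}^T1\{X_t\in B\}\,\psi(q_t(u))\,\big[1\{Y_t\le q_t(u)\}-u\big]\longrightarrow0\quad\text{almost surely} \tag{4}$$

*for every attacker, Borel set $B$, rational $u\in(0,1)$ and continuous $\psi:[-\infty,\infty]\to[0,1]$.*

Taking $\psi=1$ gives nominal long-run coverage on every covariate region visited with positive frequency. The weight $\psi$ also conditions on the reported quantile, so overly high quantiles cannot compensate for overly low ones. No moment or completeness condition is needed.

## 3 Results for Generative Invariance

### 3.1 Learning the mechanism from multiple sources

Let $f(x)=\alpha_*+\gamma_*^\top x$. Let $(W_t,\sigma\varepsilon_t)$ be centered Gaussian with covariance blocks $\Sigma\succ0$, $K\ne0$ and $\sigma^2$. Assume $K^\top\Sigma^{-1}K<\rho^2\sigma^2$ for a known $\rho<1$.

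An independent training sample of size $N$ provides estimates of $(\alpha_*,\gamma_*,K,\sigma)$ with Euclidean error $\epsilon_N$. For instance, take finitely many training environments of comparable size, with finite fourth moments and covariate means that affinely span $\mathbb R^p$. Regressing response means on covariate means and taking residual moments gives $\epsilon_N=O_{\mathbb P}(N^{-1/2})$ by the delta method.

**Theorem 5** (Estimated mechanism). *Run the forecaster of Theorem 2 with $\delta=1/2$, $\hat f$, $\hat\sigma$ and $\hat a=\hat K/(\rho\hat\sigma)$. Condition on the training sample, and suppose $\mathbb E\|V_t\|^2\le c_V$ for all $t$. If $\epsilon_N\le1/C$, then*

$$\mathbb E\,\mathrm{Cal}_T\le C\{(\log J/T)^{\tau/2}+\epsilon_N\},\qquad \mathbb E\,\mathrm{Reg}_T\le C\{\log J\log T(\log\log T)^2+T\epsilon_N^2\},$$

*where $C$ depends only on $\Sigma,K,\sigma,\rho$ and $c_V$.*

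The forecaster does not need to know $\Sigma$.

### 3.2 PAC coverage in a single test domain

Suppose now that the $V_t$ are i.i.d., so that the $T$ covariates form an unlabeled sample from one domain. Include the coverage of the central $1-\alpha$ interval among the tests. Predict at a new covariate with the interval rule $\hat C$ of a uniformly drawn round.

Its miscoverage probability is the average of the conditional miscoverage probabilities of the $T$ rounds. This differs from the realized frequency by a martingale average of variance at most $1/(4T)$. Theorem 5 therefore gives

$$\mathbb P\{Y_{T+1}\notin\hat C(X_{T+1})\mid\text{training data},X_1,\dots,X_T\}=\alpha+O_{\mathbb P}(T^{-\tau/2}+N^{-1/2}),$$

uniformly over shift laws with second moment at most $c_V$. This is the marginal PAC property sought by García Meixide and Ríos Insua (2025), obtained here for the defensive posterior.

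## 4 Discussion

An invariant confounding mechanism can replace outcome feedback in adversarial forecasting. Under a Gaussian confounder, Theorems 2 and 3 determine the resulting rates up to constants.

Some restriction on the attacker's knowledge of the current noise is necessary. An attacker who saw $H_t$ could play $V_t=-2aH_t$. This gives the same covariate law as $V_t=0$ with the opposite confounding, so no forecaster could be conditionally calibrated for both.

Two limitations remain. The prior in (3) comes from a fixed-point theorem, and we give no bound on the time needed to compute it. Theorem 4 takes the noise law as known, and our analysis of estimation error covers only the linear Gaussian mechanism.

## Supplementary A: theorem proofs

Constants $c,C$ may change between lines. We use the standard bound $\mathrm{TV}(m_G^{\otimes n},m_{G'}^{\otimes n})^2\le2n\,h^2(G,G')$.

### Proof of Theorem 1

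Fix a round with positive weights $w_i$. Let $\Phi(\nu;v,i)\in(-\infty,\infty]$ be the left side of (3) minus its right side. It is bounded below.

We first check that $\Phi$ is lower semicontinuous in $(\nu,v)$. By compactness, $v\mapsto k_v$ is a uniform limit of finite sums $\sum_l\chi_l(v)k_{v_l}$ with continuous $\chi_l$. Hence $\nu\mapsto\int k_v\,\nu(dv,i)$ is continuous into $L^1$. The expectation of the bet is continuous by Assumption 2. For the square-root term, pass to a subsequence along which all densities converge almost everywhere, and apply Fatou's lemma.

Next let $\nu_i$ be the mass of index $i$, and let $G_i$ be the conditional prior given $i$. Put $A_i=1-h^2(G,G_i)\in[0,1]$. Summing over indices with $\nu_i>0$ and using (2),

$$\int\Phi(\nu;\cdot)\,d\nu\le1+\sum_i\nu_i(1-A_i)+2\sum_i\sqrt{w_i\nu_i}\,A_i-3\le0, \tag{5}$$

because $2\sqrt{w_i\nu_i}\,A_i\le w_i+\nu_iA_i$.

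We use the following lemma of Fan (1961). Let $\mathcal M$ be a compact convex subset of a Hausdorff topological vector space, and let $S(\mu)\subset\mathcal M$ be closed for each $\mu\in\mathcal M$. If the convex hull of every finite set $\{\mu_l\}$ lies in $\bigcup_lS(\mu_l)$, then all the sets $S(\mu)$ have a common point.

Take $\mathcal M$ to be the priors on $\mathcal V\times\{1,\dots,I\}$, and set $S(\mu)=\{\nu:\int\Phi(\nu;\cdot)\,d\mu\le0\}$. These sets are closed by Fatou's lemma. If $\nu$ is a convex combination of the $\mu_l$, then (5) places it in some $S(\mu_l)$. A common point satisfies (3), as one sees by taking point masses for $\mu$. Finiteness in (3) forces every $\nu_i>0$, so the next weights are almost surely positive.

By lower semicontinuity, (3) need only be checked on a countable dense set of $v$. The solutions thus form a Borel set with nonempty compact sections over the forecaster's information. Such a set has a Borel selector (Kechris, 1995, Theorem 18.18).

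Finally, put $r_{i,t}=w_{t+1,i}/w_{t,i}$. The arithmetic–geometric mean inequality gives $(b/r)^{1/3}\le(b+2r^{-1/2})/3$. By (3), the expectation of $(b_{i,t}/r_{i,t})^{1/3}$ given the past, the side information and $v_t$ is at most $e^{\beta_i/3}$. Since $\prod_tr_{i,t}=Iw_{T+1,i}\le I$,

$$\mathbb E\exp\Big\{\tfrac13\Big(\sum_t\log b_{i,t}-T\beta_i\Big)\Big\}\le I^{1/3}.$$

Markov's inequality and a union bound give $\mathbb P\{\Xi>4\log I+3\log(1/\delta)\}\le\delta$. Integrating this tail also gives $\mathbb E\,\Xi_+\le4\log I+3$. ∎

### Proof of Theorem 2

*Calibration bets.* This step applies to any family of environments. Define

$$\omega(\eta)=\eta+\sup\{\mathrm{TV}(k_G,k_{G'}):\mathrm{TV}(m_G,m_{G'})\le\eta\}.$$

Moving $G'$ along the segment towards $G$ scales both distances by the same factor. Hence

$$\mathrm{TV}(k_G,k_{G'})\le\omega(\eta)\max\{1,\mathrm{TV}(m_G,m_{G'})/\eta\}\le\omega(\eta)\{1+2h^2(G,G')/\eta^2\}.$$

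Take $\eta^2=\log(3J/\delta)/T$. We may assume $\eta\le1$, since otherwise the calibration claim is trivial and these bets can be omitted.

For each test and each sign, put

$$z=\pm\Big\{\phi(x,y,F)-\int\phi(x,y',F)\,F(dy')\Big\},\qquad F=F_G(\cdot\mid x).$$

Then $|z|\le1$ and $\mathbb E_Gz=0$, so $\mathbb E_{G'}z\le2\,\mathrm{TV}(k_G,k_{G'})$. With $\lambda=\eta^2/\{4\omega(\eta)\}\le\eta/4$, the bet $1+\lambda z$ satisfies (2) with $\beta=\eta^2/2$.

If $G_n\to G$, then $k_{G_n}\to k_G$ in $L^1$. Every subsequence thus has a further one along which the predictive posteriors converge in total variation for almost every $x$. This gives the continuity required in Assumption 2.

Using $\log(1+\lambda z)\ge\lambda z-\lambda^2$, we obtain

$$\mathrm{Cal}_T\le\lambda+\frac{\Xi/T+\eta^2/2}{\lambda}. \tag{6}$$

With at most $3J$ auditors, Theorem 1 bounds this by $19\,\omega(\eta)$ with probability at least $1-\delta$.

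Under Assumption 3 we condition on $Z_t$ and use $(U_t,\varepsilon_t)$ as covariate and outcome. Let $\varphi_s$ be the $N(0,s)$ density and $\varphi=\varphi_1$. Then

$$k_G(u,\varepsilon)=\varphi(\varepsilon)\,(G*\varphi_\tau)(u-\rho\varepsilon),\qquad m_G=G*\varphi. \tag{7}$$

Lemma 1 gives $\omega(\eta)\le C_\rho\eta^\tau$, with the supremum taken over all priors on $\mathbb R$.

*Regret bets.* Subtract $f(X_t)$ from all outcomes and predictions, and divide by $\sigma$. Let $L=10\log T$, and let $[\,\cdot\,]$ denote clipping to $[-\sqrt L,\sqrt L]$. Write

$$s_G(u)=\mathbb E_G(H\mid U=u)=-m_G'(u)/m_G(u).$$

The point prediction is the clipped predictive mean $\hat\varepsilon=[\rho s_G(U)]$. For an expert $g$, put

$$d=[g]-\hat\varepsilon,\qquad z=2d([\varepsilon]-\hat\varepsilon)-d^2/2 .$$

Then $|z|\le5\sqrt L\,|d|\le10L$. For $0<\lambda'\le1/(100L)$,

$$e^{\lambda'z}\le1+\lambda'z+\lambda'^2z^2\le1+\lambda'\{2d([\varepsilon]-\hat\varepsilon)-d^2/4\}.$$

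Conditioning on $U$ and maximizing over $d$ gives

$$\mathbb E_{G'}e^{\lambda'z}\le1+4\lambda'\,\mathbb E_{G'}\big\{\mathbb E_{G'}([\varepsilon]\mid U)-[\rho s_G(U)]\big\}^2 .$$

Clipping is a contraction. Hence the mean squared distance between $\mathbb E_{G'}([\varepsilon]\mid U)$ and $[\rho s_{G'}(U)]$ is at most $\mathbb E(\varepsilon-[\varepsilon])^2\le e^{-L/2}$. Also

$$([\rho s_G]-[\rho s_{G'}])^2\le4\min\{(s_G-s_{G'})^2,L\}.$$

By Lemma 3, the bet $e^{\lambda'z}$ satisfies (2) with $\lambda'=1/(CL\log^2L)$ and $\beta=e^{-L/2}=T^{-5}$. It is bounded, and continuous in $G$ for priors on a compact interval.

If $|\varepsilon|\le\sqrt L$, then for every real $\zeta$,

$$(\varepsilon+\zeta-\hat\varepsilon)^2-(\varepsilon+\zeta-g)^2\le z+3\zeta^2. \tag{8}$$

Indeed, clipping $g$ increases its loss by at most $\zeta^2$, and $2d\zeta-d^2/2\le2\zeta^2$. With probability at least $1-T^{-4}$, all $|\varepsilon_t|\le\sqrt L$. On that event, (8) with $\zeta=0$ yields

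$$\mathrm{Reg}_T\le C\sigma^2L\log^2L\,(\Xi_++1). \tag{9}$$

*Unbounded shifts.* After each move of the attacker, partition $\mathbb R$ into cells of length $T^5$, with a fresh uniform offset. Consider an ideal forecaster that is told the cell containing $v_t$ and uses its closure as $\mathcal V$. After translation, this is a fixed family satisfying Assumption 1. Theorem 1 applies to the $3J$ bets above, so (6) and (9) give both claims for the ideal forecaster.

The actual forecaster uses the cell containing $U_t$. The two cells differ with probability at most $\mathbb E|H_t|/T^5$. The two games therefore coincide throughout, except with probability $T^{-4}$.

For the expectations, insert $\mathbb E\,\Xi_+\le4\log(3J)+3$ in (6) and (9). The exceptional events have total probability at most $2T^{-4}$. On them, $\mathrm{Cal}_T\le1$ and $\mathrm{Reg}_T\le\sigma^2\sum_t(|\varepsilon_t|+\sqrt L)^2$. By Cauchy–Schwarz, they add at most $C\sigma^2L/T$ to the expected regret. ∎

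### Proof of Theorem 3

Let $d=\lfloor\log_2J\rfloor$ and $n=\lceil T/d\rceil$, so that $n\ge\sqrt T/2$. Split the rounds into $d$ blocks with lengths between $n/2$ and $n$. Take priors $G_\pm$ on $\mathbb R$ with $h^2(G_+,G_-)\le1/(8n)$, and abbreviate their subscripts to $\pm$.

The attacker draws independent uniform signs $\theta_1,\dots,\theta_d$. In block $j$ it plays $V_t=av_t$, with the $v_t$ i.i.d. from $G_{\theta_j}$. The laws of the whole covariate sequence given $\theta_j=+$ and given $\theta_j=-$ are within total variation $1/2$.

*Calibration.* Let $G_\pm$ have density $(1\pm\sin\Omega v)\varphi_s(v)$, where $e^{-\Omega^2}=1/(16n)$. For independent $v\sim N(0,s)$ and $H\sim N(0,1)$, and any $r>0$,

$$\mathbb E(\sin\Omega v\mid v+\sqrt rH=u)=\exp\Big\{-\frac{\Omega^2rs}{2(r+s)}\Big\}\sin\frac{\Omega su}{r+s}.$$

For $r=1$, the second moment of this function bounds $h^2(G_+,G_-)$. For $r=\tau$, its first absolute moment equals $\Gamma:=\mathrm{TV}(k_+,k_-)$, by (7). Taking $s$ large gives $h^2\le1/(8n)$ and $\Gamma\ge\frac12(16n)^{-\tau/2}$.

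Let $A=\{k_+>k_-\}$. Use the $2^d$ tests that equal either $1_A$ or $1-1_A$ on each block. Then $T\,\mathrm{Cal}_T$ is the sum over blocks of the absolute difference between the realized and predicted counts of $A$.

The predicted frequency depends only on covariates and private randomness. The two possible probabilities of $A$ differ by $\Gamma$, so the two-point bound shows that the predicted frequency misses the true probability by at least $\Gamma/4$ on average. The realized frequency misses it by at most $(2n)^{-1/2}$ on average. Thus

$$\mathbb E\,\mathrm{Cal}_T\ge\Gamma/4-(2n)^{-1/2}\ge c_\rho n^{-\tau/2}$$

for $T\ge T_0(\rho)$, because $\tau<1$.

*Regret.* Take $G_\pm$ from Lemma 4. Use the $2^d$ experts that predict either $f+\sigma\rho s_+$ or $f+\sigma\rho s_-$ on each block. Given the signs, the expert matching them is the conditional mean of $Y_t$. The expected regret against it is therefore the sum of its mean squared distances from $\hat Y_t$.

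The two laws of the past covariates have overlap at least $1/2$. Also $(y-y_+)^2+(y-y_-)^2\ge(y_+-y_-)^2/2$ for all real $y,y_\pm$. Each round thus contributes at least

$$\frac{\rho^2\sigma^2}{8}\int(s_+-s_-)^2\min(m_+,m_-)\ge c\rho^2\sigma^2\,\frac{\log n\,(\log\log n)^2}{n}.$$

Both claims follow from $T/n\ge d/2$ and $n\ge\sqrt T/2$. ∎

### Proof of Theorem 4

Assume (i). The set of priors is compact and $G\mapsto k_G$ is continuous in $L^1$, so $\omega(\eta)\to0$ as $\eta\to0$. Restart the forecaster on consecutive blocks of lengths $n=2,3,\dots$. On the block of length $n$, use the calibration bets of the first $n$ tests with $\delta=n^{-2}$. By (6) and the Borel–Cantelli lemma, the average error of each test over that block tends to zero almost surely. An incomplete block is a vanishing fraction of the elapsed time, so (ii) follows.

If (i) fails for $G,G'$, use the test $1\{k_G>k_{G'}\}$ and draw the environments i.i.d. from either prior. The predicted frequencies have the same law in both cases, while the realized frequencies converge to different constants. Hence (ii) fails.

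In model (1), let $\pi$ be the noise density. Then

$$k_v(x,y)=\sigma^{-1}\pi\big(x-v,(y-f(x))/\sigma\big),$$

and Assumption 1 follows from continuity of translations in $L^1$. The characteristic function of $W_t$ is nonzero near the origin. Hence $m_G=m_{G'}$ forces the characteristic functions of $G$ and $G'$ to agree there. Both are analytic, since the priors have compact support, so $G=G'$.

Apply (ii) to the tests $1\{x\in B\}\psi(q)1\{y\le q\}$, where $q$ is the $u$-quantile of $F$. Let $u$ be rational, $B$ a finite union of rational boxes, and $\psi$ a member of a countable uniformly dense family. Uniform approximation extends (4) to all $\psi$.

The family $\{m_v\}$ is compact in $L^1$. For any Borel $B$ and $\zeta>0$, there is therefore a finite union of rational boxes $B'$ with $\sup_vP_v(X\in B\triangle B')\le\zeta$. By the martingale strong law, the upper limit of the frequency of $B\triangle B'$ is at most $\zeta$. Letting $\zeta\to0$ proves (4). ∎

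### Proof of Theorem 5

Given the past, $V_t$ and $W_t$, the outcome is normal with mean $f(X_t)+K^\top\Sigma^{-1}W_t$ and variance $\sigma^2-K^\top\Sigma^{-1}K$. Let $\tilde Y_t$ have the same conditional law with $(\hat f,\hat K,\hat\sigma)$ in place of $(f,K,\sigma)$.

For small $\epsilon_N$ we have $\Sigma\succ\hat a\hat a^\top$. Comparing covariances, on an enlarged probability space we can write

$$W_t=W_t'+\hat aH_t,\qquad \tilde Y_t=\hat f(X_t)+\hat\sigma(\rho H_t+\sqrt\tau\xi_t).$$

Here $W_t',H_t,\xi_t$ are Gaussian and independent of each other, of $V_t$ and of the past. Thus $(X_t,\tilde Y_t)$ satisfies Assumption 3 with the estimated parameters and shift $V_t+W_t'$. The true past outcomes act as private information of the attacker, so Theorem 2 applies under any such coupling.

The conditional means of $Y_t$ and $\tilde Y_t$ differ by at most $C\epsilon_N(1+\|V_t\|+\|W_t\|)$. Their standard deviations are bounded away from zero and differ by at most $C\epsilon_N$.

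A maximal coupling gives $\mathbb P(Y_t\ne\tilde Y_t)\le C\epsilon_N$, which proves the calibration bound. Coupling through a common standard normal gives $\mathbb E(Y_t-\tilde Y_t)^2\le C\epsilon_N^2$. The regret bound then follows from (8) with $\zeta=(Y_t-\tilde Y_t)/\hat\sigma$. On the exceptional events, use $(Y_t-\hat Y_t)^2\le2(\tilde Y_t-\hat Y_t)^2+2(Y_t-\tilde Y_t)^2$. ∎

## Supplement B: analytic complements

### Total variation at two noise levels

**Lemma 1.** *If $\mathrm{TV}(G*\varphi,G'*\varphi)\le\eta\le1$, then $\mathrm{TV}(G*\varphi_\tau,G'*\varphi_\tau)\le C_\rho\eta^\tau$.*

*Proof.* Put $\Omega^2=1+2\log(1/\eta)$. Let $\chi$ be even, equal to one on $[0,\Omega]$, zero beyond $\Omega+1/\Omega$, and linear in between. Define two kernels by their Fourier transforms,

$$\hat\kappa_1(t)=\chi(t)e^{\rho^2t^2/2},\qquad\hat\kappa_2(t)=\{1-\chi(t)\}e^{-\tau t^2/2}.$$

Then $\varphi_\tau=\kappa_1*\varphi+\kappa_2$. With $A_1=e^{\rho^2\Omega^2/2}$ and $A_2=e^{-\tau\Omega^2/2}$, direct integration gives

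$$\|\hat\kappa_j\|_2^2\le C_\rho A_j^2/\Omega,\qquad\|\hat\kappa_j'\|_2^2\le C_\rho A_j^2\Omega.$$

Cauchy–Schwarz with weight $\Omega+x^2/\Omega$ and Plancherel's identity yield $\|\kappa_j\|_1\le C_\rho A_j$. The required distance is at most $C_\rho(A_1\eta+A_2)\le C_\rho\eta^\tau$. ∎

### Scores and Hellinger distance

The next lemma is an $L^2$ Markov–Bernstein inequality of the type proved by Nevai and Totik (1986). We include a short proof.

**Lemma 2.** *For every polynomial $Q$ of degree at most $n$, where $n\ge2$, and every $\lambda>0$,*

$$\int Q'(y)^2e^{-\lambda|y|}\,dy\le C\lambda^2\log^2n\int Q(y)^2e^{-\lambda|y|}\,dy .$$

*Proof.* By scaling and comparison of weights, it suffices to use $\mu(dy)=\frac12\operatorname{sech}(\pi y/2)\,dy$. Its Laplace transform is $1/\cos\theta$ for $|\theta|<\pi/2$. Expand

$$E_t(y)=(1+t^2)^{-1/2}e^{y\arctan t}=\sum_k\pi_k(y)t^k.$$

The cosine addition formula gives $\int E_sE_t\,d\mu=1/(1-st)$, so the $\pi_k$ are the orthonormal polynomials of $\mu$. Since $\partial_yE_t=(\arctan t)E_t$, we have $\pi_k'=\sum_{j\le k,\ j\text{ odd}}\pm\pi_{k-j}/j$, with signs depending only on $j$. Differentiation is thus a weighted sum of shifts, with norm at most $1+\log n$. ∎

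**Lemma 3.** *For all priors $G,G'$ on $\mathbb R$ and all $L\ge3$,*

$$\int\min\{(s_G-s_{G'})^2,L\}\,m_{G'}\le CL\log^2L\,\{h^2(G,G')+e^{-L}\}.$$

*Proof.* Let $\bar G=(G+G')/2$, $m=m_{\bar G}$, $g=(m_G-m_{G'})/2$ and $r=g/m$. Since $h^2=\int(1-\sqrt{1-r^2})\,m$,

$$h^2\le\int r^2m\le2h^2,\qquad s_{G'}-s_G=\frac{2r'}{1-r^2},\qquad r'=\frac{g'}m+rs_{\bar G}. \tag{10}$$

Let $S=\{x:\mathbb E_{\bar G}(e^{H^2/4}\mid U=x)\le e^L\}$. Markov's inequality gives $\int_{S^c}m\le\sqrt2e^{-L}$, and Jensen's inequality gives $|s_{\bar G}|\le2\sqrt L$ on $S$. Separating the cases $|r|\le1/2$ and $|r|>1/2$, on $S$ we have

$$\min\{(s_G-s_{G'})^2,L\}\le C(g'^2/m^2+Lr^2).$$

As $m_{G'}\le2m$, it remains to prove

$$\int_S\frac{g'^2}{m}\le CL\log^2L\,\Big(\int\frac{g^2}{m}+e^{-L}\Big). \tag{11}$$

Fix $x\in S$. The identity $\varphi(H+z)=\varphi(H)e^{-zH-z^2/2}$ gives

$$\begin{aligned}
m(x+y)&\ge e^{-3}m(x), &&|y|\le L^{-1/2},\\
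m(x+y)&\le e^{2\sqrt L|y|}m(x), &&|y|\le\sqrt L,\\
|g(x+z)|&\le e^{L+3|z|^2/2}m(x), &&z\in\mathbb C.
\end{aligned} \tag{12}$$

The first line is Jensen's inequality. The others use $|zH|\le\theta H^2/4+|z|^2/\theta$ and $\mathbb E_{\bar G}(e^{\theta H^2/4}\mid U=x)\le e^{\theta L}$, with $\theta=|y|/\sqrt L$ and $\theta=1$ respectively.

Let $\psi(z)=g(x+z)/m(x)$, an entire function. Let $Q$ be its Taylor polynomial of degree $\lceil15L\rceil$. Cauchy's estimate on $|z|=e\sqrt L$ bounds the $k$th coefficient by $e^{13L-k}L^{-k/2}$. Consequently

$$|\psi-Q|+|\psi'-Q'|\le Ce^{-L}\quad\text{on }|y|\le\sqrt L,\qquad |Q(y)|\le2e^{29\sqrt L|y|}\quad\text{on }|y|>\sqrt L.$$

Lemma 2 with $\lambda=60\sqrt L$ now gives

$$\int_{|y|\le L^{-1/2}}\psi'^2\,dy\le CL\log^2L\,\Big(\int_{|y|\le\sqrt L}\psi^2e^{-60\sqrt L|y|}\,dy+\frac{e^{-2L}}{\sqrt L}\Big). \tag{13}$$

Partition $\mathbb R$ into intervals $I_j$ of length $L^{-1/2}$. In each interval that meets $S$, choose $x_j\in S$. Multiply (13) at $x_j$ by $m(x_j)$ and apply the first two lines of (12):

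$$\int_{I_j}\frac{g'^2}{m}\le CL\log^2L\,\Big(\int\frac{g(y)^2}{m(y)}e^{-58\sqrt L|y-x_j|}\,dy+e^{-2L}\int_{I_j}m\Big).$$

The sum over $j$ of the exponential weights is bounded uniformly in $y$. Summing proves (11). ∎

### Sharpness of the iterated logarithm

The factor $\log^2L$ is attained by a prior with a gap in its support. We build a perturbation that lives outside the gap, but whose effect on the covariate density oscillates rapidly at its center. Matching moments through Hermite expansions is a standard device; see Jung and Gao (2026) for a recent use.

**Lemma 4.** *For all sufficiently large $n$ there are priors $G_\pm$ with $h^2(G_+,G_-)\le1/(8n)$ and*

$$\int(s_+-s_-)^2\min(m_+,m_-)\ge c\,\frac{\log n\,(\log\log n)^2}{n}.$$

*Proof.* Let $D=\lfloor10^{-7}\log n\rfloor$, $R=\sqrt D$ and $M=10^6D$. Define

$$\prod_{j=1}^D\Big(1+\frac{\mathrm iRx}{2\pi j}\Big)=A(x)e^{\mathrm i\vartheta(x)},\qquad P(x)=A(x)\sin\vartheta(x),$$

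where $A>0$ and $\vartheta(x)=\sum_{j\le D}\arctan\{Rx/(2\pi j)\}$. Then $P$ is an odd polynomial of degree at most $D$. Euler's product for $\sinh$ gives $P^2\le A^2\le e^{R|x|/2}$.

On $|x|\le1/R$ we have $1\le A\le2$, $|A'|\le CR$ and $\vartheta'\ge cR\log D$. Since $P'=A'\sin\vartheta+A\vartheta'\cos\vartheta$, changing variables to $\vartheta$ gives, for large $D$,

$$\int_{|x|\le1/R}P'^2\ge cR\log^2D. \tag{14}$$

Expand $P=\sum_k\mu_k\mathrm{He}_k/k!$ in the Hermite polynomials, which satisfy $\int\mathrm{He}_k^2\varphi=k!$. Then $\mu_0=0$, $\mu_k=0$ for $k>D$, and

$$\sum_k\mu_k^2/k!=\int P^2\varphi\le2e^{D/8}.$$

Hence $|\mu_k|\le2e^DR^k$.

Let $\Delta$ be the signed measure on the nodes $R(1+j/M)$, $j=0,\dots,M$, with moments $\mu_0,\dots,\mu_M$. In powers of $v/R$, the absolute coefficients of the $j$th Lagrange polynomial sum to at most $(3M)^M/\{j!(M-j)!\}$. The total mass of $|\Delta|$ therefore satisfies

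$$\|\Delta\|\le2e^D(6e)^M\le50^M.$$

The expansion $e^{vx-v^2/2}=\sum_kv^k\mathrm{He}_k(x)/k!$ gives $\Delta*\varphi=(P+\mathcal E)\varphi$, where

$$\int(\mathcal E^2+\mathcal E'^2)\varphi\le50^{2M}\sum_{k>M}\frac{(1+k)(2R)^{2k}}{k!}\le50^{2M}\sum_{k>M}\Big(\frac{8eD}{k}\Big)^k\le\frac1R. \tag{15}$$

Put

$$G=\tfrac14(\delta_{-R}+\delta_R)+\frac{|\Delta|}{2\|\Delta\|},\qquad G_\pm=G\pm t\Delta.$$

These are priors whenever $0<t\le1/(2\|\Delta\|)$. Write $m_G=e^{-D/2}\kappa\varphi$. Then $\kappa(x)\ge\frac14e^{R|x|}$. Since $G$ is supported on $R\le|v|\le2R$, we also have $|\kappa'|\le2R\kappa$ everywhere and $\kappa\le e^2$ on $|x|\le1/R$.

The ratio in (10) is $r=te^{D/2}(P+\mathcal E)/\kappa$. The bound on $P$ and (15) give

$$h^2(G_+,G_-)\le\int r^2m_G\le C_1t^2e^{D/2}/R$$

for a universal $C_1\ge1$. On $|x|\le1/R$, the integral of $\{\mathcal E'-(P+\mathcal E)\kappa'/\kappa\}^2$ is at most $CR$. By (14), for large $D$,

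$$\int r'^2m_G\ge c\,t^2e^{D/2}R\log^2D .$$

Choose $t^2=Re^{-D/2}/(8C_1n)\le1/n$. This is allowed for large $n$, because $\|\Delta\|\le50^M\le n^{0.4}$. Then $h^2\le1/(8n)$ and $\int r'^2m_G\ge cD\log^2D/n$. Finally, (10) gives

$$(s_+-s_-)^2\min(m_+,m_-)=\frac{4r'^2m_G}{(1-|r|)(1+|r|)^2}\ge r'^2m_G,$$

which completes the proof. ∎
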